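\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\on}{\chi^{\rm on}}
\newcommand{\off}{\chi^{\rm off}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Private Learning Can Destabilize Best Response in Potential Games:\\
An Exact Data-Sharing Threshold for Sample-Mean Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

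\begin{abstract}
Players in a potential game may have to estimate a payoff parameter while they play. Lei and Shanbhag showed that asynchronous proximal best response (BR) still approaches the set of Nash equilibria almost surely if the estimation errors are summable. We determine what is actually required when the potential is smooth, player-wise convex and affine in the parameter, and each belief is the average of the observations that the player holds. If player $i$ holds the set $\cD_i(k)$ at iteration $k$, the decisive quantity is
\[
\sum_k \frac{|\cD_i(k)\,\triangle\,\cD_j(k)|}{|\cD_i(k)|\,|\cD_j(k)|}.
\]
Suppose that the data sets grow at least linearly and that the summand has a deterministic order of magnitude. If the series is finite for all pairs, the scheme converges almost surely to the Nash set, under bounded delays, summable inexactness and a large enough proximal weight. If it is infinite for one pair, then for every proximal weight and every finite $r\ge2$ there are a $C^r$ game with strongly convex player problems and an initial point from which exact, delay-free play almost surely has a cluster point that is not an equilibrium, although all beliefs are consistent. In particular, one private observation per round does not guarantee convergence, and private batches of size $\log^\alpha k$ do so exactly when $\alpha>1$. For players who receive one observation per round and use all the data they hold, $O(\log^2k)$ exchanges of data in $k$ rounds never give a guarantee, whereas $\log^{2+\epsilon}k$ suitably spaced exchanges do.
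\end{abstract}

\section{Introduction}
In a potential game \cite{MS}, a single function records the change in cost caused by every unilateral deviation. This is what makes decentralized best-response (BR) schemes work: whoever moves, the same function goes down. When the costs contain an unknown parameter and the players estimate it separately, they descend different functions. Their disagreement vanishes as data accumulate, and one may expect its effect to vanish too. We show that it need not, and we identify how fast the disagreement must decay.

\medskip\noindent{\bf Motivation.} Lei and Shanbhag \cite[Theorem 4]{LS} proved almost sure (a.s.) convergence of asynchronous proximal BR with simultaneous learning in potential games whose potential may be nonconvex. In their scheme a player draws about $m^{2+2\delta}$ observations at its $m$th update, for some $\delta>0$. They also point out \cite[Remark 4]{LS} that any beliefs with $\sum_k\|\theta_i(k)-\theta^*\|<\infty$ would serve. This excludes the most ordinary estimator, the running average of one observation per round, whose error has order $k^{-1/2}$. Since one observation per round suffices for gradient schemes in strongly monotone games \cite{JSM}, it is natural to ask whether the restriction is an artifact of the analysis.

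\medskip\noindent{\bf Problem of interest.} Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i$, and $X\triangleq\prod_iX_i$. For each value of a parameter $\theta\in\Theta$ the game has the potential
\begin{equation}\label{pot}
P(x;\theta)=P_0(x)+\langle\theta,P_1(x)\rangle .
\end{equation}
A linear Cournot game with unknown demand coefficients has this form. Best responses depend on the costs only through $P$, so we take $P$ as every player's cost. The goal is a Nash equilibrium (NE) for the true parameter $\theta^*$, which is the mean of i.i.d.\ observations $\xi_1,\xi_2,\ldots\in\Theta$. A {\em data protocol} specifies, for each player, nonempty finite sets $\cD_i(0)\subseteq\cD_i(1)\subseteq\cdots\subset\mathbb N$. The belief of player $i$ and the {\em disagreement index} of a pair of players are
\begin{equation}\label{belief}
\theta_i(k)\triangleq\frac1{|\cD_i(k)|}\sum_{l\in\cD_i(k)}\xi_l,\qquad
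\Delta_{ij}(k)\triangleq\frac{|\cD_i(k)\,\triangle\,\cD_j(k)|}{|\cD_i(k)|\,|\cD_j(k)|}.
\end{equation}
This covers private data, pooled data, and late, partial or occasional sharing. We ask which protocols guarantee convergence to the Nash set in every such game.

\medskip\noindent{\bf Prior research.} Three lines of work bear on this question; Table~\ref{tab} lists the closest results.

{\em (i) Learning while playing.} Jiang, Shanbhag and Meyn \cite{JSM} treat strongly monotone games by gradient responses with diminishing steps. Related schemes exist for convex optimization and monotone variational inequalities \cite{AS} and for saddle-point problems \cite{AH}. Wu, Amin and Ozdaglar \cite{WAO} allow general strategy updates, with a public Bayesian belief over finitely many parameters and isolated equilibria. These works give conditions under which learning succeeds. For nonconvex potentials and private beliefs, the best sufficient condition we know is that of \cite{LS}, and we know of no lower bound.

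{\em (ii) Dynamics in and near potential games.} Recent rates for asynchronous BR with known payoffs appear in \cite{XS}. In finite games that are close to potential games, BR dynamics reach approximate equilibria whose quality improves as the distance shrinks \cite{COP}. Our example shows that this robustness can fail with continuous strategies. Follow-the-regularized-leader can fail to converge even when the objective is known \cite{APPS}. The scheme studied here does converge in that case, so its failure is caused by learning.

{\em (iii) Perturbed gradient systems.} Limit points of a gradient search with vanishing bias are chain recurrent, and they are stationary if the objective is smooth enough for Sard's theorem \cite{Ben,TD}. With less smoothness, a function can be nonconstant on a connected critical set \cite{Whi}, and a gradient flow can have nonstationary chain-recurrent points \cite{Hur}. Our construction rests on this classical phenomenon. Chain recurrence, however, only says that {\em some} small perturbation, steered along the trajectory, produces a return. Here nobody steers: the perturbation is a fixed smooth field multiplied by the error of a sample mean.

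\begin{table}[htb]
\centering\small
\begin{tabular}{|c|l|l|l|}
\hline
Literature & Game & Beliefs & Conclusion\\ \hline
\cite{JSM} & strongly monotone & private, one sample per step & convergence\\ \hline
\cite{WAO} & isolated equilibria & public, finite parameter set & convergence\\ \hline
\cite{LS} & potential at $\theta^*$ & private, summable errors & convergence\\ \hline
Theorem~\ref{thm-pos} & potential \eqref{pot} & sample means, all $\sum_k\Delta_{ij}(k)<\infty$ & convergence\\ \hline
Theorem~\ref{thm-neg} & potential \eqref{pot} & sample means, some $\sum_k\Delta_{ij}(k)=\infty$ & a.s.\ failure in some game\\ \hline
\end{tabular}
\caption{Results on simultaneous learning and play; see each statement for its full assumptions.}\label{tab}
\end{table}

\noindent{\bf Contributions.}
{\bf (i)} Section~\ref{sec-pos} shows by a short descent argument that summable disagreement indices suffice, however slowly the data sets tend to infinity. Bounded delays and summable inexactness are allowed if the proximal weight is large enough.
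{\bf (ii)} Section~\ref{sec-neg} contains the main result, the converse. For every protocol that violates this condition and satisfies a growth and regularity assumption, we construct a game on which the scheme fails with probability one. Two players and a scalar parameter are enough. The game is $C^r$ for a prescribed finite $r$, and its dimension grows linearly with $r$. It depends on the protocol, the law of the data and the algorithm's parameters, but not on the realized data or activations.
{\bf (iii)} Section~\ref{sec-app} derives the resulting worst-case thresholds for private batch sizes and for the number of data exchanges.

\medskip\noindent{\bf Notation.} Norms are Euclidean, $\Pi$ is the projection onto the relevant strategy set, and $\triangle$ is symmetric difference. We write $a_k\asymp b_k$ if each sequence is eventually at most a constant multiple of the other. The gap function is $G(x)\triangleq\max_{v\in X}\langle\nabla P(x;\theta^*),x-v\rangle$. Under Assumption~\ref{as-game} below it is continuous and vanishes exactly at the Nash equilibria.

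\section{Asynchronous Best Response with Sample-Mean Beliefs}\label{sec-pos}
Section~\ref{sec-alg} states the scheme, Section~\ref{sec-as} collects the assumptions and two facts about sample means, and Section~\ref{sec-conv} proves the sufficient condition.

\subsection{Algorithm Design}\label{sec-alg}
For a proximal weight $\mu$, define
\[
T_i(x,\theta)\triangleq\argmin_{v\in X_i}\Big[P(v,x_{-i};\theta)+\frac\mu2\|v-x_i\|^2\Big].
\]
At iteration $k$, player $i$ sees the profile $y^i(k)\triangleq(x_j(k-d_{ij}(k)))_{j=1}^N$, where $d_{ii}(k)=0$ and $x(k)=x(0)$ for $k<0$. The following is Algorithm 3 of \cite{LS} with the beliefs \eqref{belief}.

\begin{algorithm}[H]
\caption{Asynchronous proximal BR with sample-mean beliefs}\label{alg}
Given $x(0)\in X$ and probabilities $p_1,\dots,p_N>0$, repeat for $k=0,1,\dots$
\begin{enumerate}
\item[(S.1)] Draw the active player $i_k$, with $\mathbb P(i_k=i)=p_i$.
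\item[(S.2)] For $i=i_k$, set $x_i(k+1)=T_i(y^i(k),\theta_i(k))+\varepsilon(k)\in X_i$. The other strategies are unchanged.
\item[(S.3)] Form the sets $\cD_j(k+1)$ and the beliefs $\theta_j(k+1)$ of all players.
\end{enumerate}
\end{algorithm}

\subsection{Assumptions and Preliminary Results}\label{sec-as}
\begin{assumption}[Game]\label{as-game}
The sets $X_i$ and $\Theta$ are compact and convex, and $P_0,P_1$ are continuously differentiable near $X$. For all $i$ and $\theta\in\Theta$, the function $P(\cdot;\theta)$ is convex in $x_i$, and $\nabla_{x_i}P(\cdot;\theta)$ is $L$-Lipschitz on $X$.
\end{assumption}
Let $\cD(k)\triangleq\bigcup_i\cD_i(k)$. Let $\cF_k$ be generated by $i_0,\dots,i_{k-1}$, the iterates and delays up to time $k$, and the observations in $\cD(k)$.
\begin{assumption}[Data, delays and inexactness]\label{as-data}
(a) The sets $\cD_i(k)$ are determined by $i_0,\dots,i_{k-1}$, and $|\cD_i(k)|\to\infty$ a.s.
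(b) $i_k$ is independent of $\cF_k$, and the observations are independent of the activation sequence. Given $\cF_k$, $i_k$ and $x(k+1)$, the observations outside $\cD(k)$ remain i.i.d.\ with their original law.
(c) $d_{ij}(k)\in\{0,\dots,\tau\}$, and $\sum_k\|\varepsilon(k)\|<\infty$ a.s.
\end{assumption}
Put $\sigma_\xi^2\triangleq\E\|\xi_1-\theta^*\|^2$. The averages over two fixed sets $\mathcal A,\mathcal A'$ satisfy
\begin{equation}\label{var}
\E\|\bar\xi_{\mathcal A}-\bar\xi_{\mathcal A'}\|^2
=\sigma_\xi^2\Big(\frac1{|\mathcal A|}+\frac1{|\mathcal A'|}-\frac{2|\mathcal A\cap\mathcal A'|}{|\mathcal A||\mathcal A'|}\Big)
=\sigma_\xi^2\,\frac{|\mathcal A\triangle\mathcal A'|}{|\mathcal A||\mathcal A'|}.
\end{equation}
Thus $\sigma_\xi^2\Delta_{ij}(k)$ is the mean squared disagreement given the activations. Let $\bar\theta(k)$ be the average over $\cD(k)$.

\begin{lemma}\label{lem-mean}
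Let Assumptions~\ref{as-game} and \ref{as-data} hold.
(a) The series $\sum_k\langle\bar\theta(k+1)-\bar\theta(k),P_1(x(k+1))\rangle$ converges a.s.
(b) If $\sum_k\Delta_{ij}(k)<\infty$ a.s.\ for all $i,j$, then $\sum_k\|\theta_i(k)-\bar\theta(k)\|^2<\infty$ a.s.\ for all $i$.
\end{lemma}
\begin{proof}
(a) With $s_k=|\cD(k)|$,
\[
\bar\theta(k+1)-\bar\theta(k)=\frac1{s_{k+1}}\sum_{l\in\cD(k+1)\setminus\cD(k)}(\xi_l-\theta^*)-\frac{s_{k+1}-s_k}{s_{k+1}}(\bar\theta(k)-\theta^*).
\]
The function $P_1$ is bounded on $X$. The first term therefore contributes a martingale that is bounded in $L^2$, since $\sum_k(s_{k+1}-s_k)/s_{k+1}^2\le1$. Given the activations, the second term has expected norm at most $\sigma_\xi(s_{k+1}-s_k)/(s_{k+1}\sqrt{s_k})\le2\sigma_\xi(s_k^{-1/2}-s_{k+1}^{-1/2})$, which is summable.

(b) By \eqref{var}, the expectation of the $k$th term given the activations is $\sigma_\xi^2|\cD(k)\setminus\cD_i(k)|/(|\cD_i(k)|s_k)$. This is at most $\sigma_\xi^2\sum_j\Delta_{ij}(k)$.
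\end{proof}

\subsection{Convergence Analysis}\label{sec-conv}
The proof follows the descent argument of \cite{LS,Dav}, with the potential evaluated at $\bar\theta(k)$ in place of $\theta^*$.

\begin{theorem}[Summable disagreement suffices]\label{thm-pos}
Let Assumptions~\ref{as-game} and \ref{as-data} hold, and let $\mu>L\tau$. If $\sum_k\Delta_{ij}(k)<\infty$ a.s.\ for all $i,j$, then a.s.\ $G(x(k))\to0$ and the cluster points of $\{x(k)\}$ form a connected set of Nash equilibria.
\end{theorem}
\begin{proof}
Let $r_i(k)=\|T_i(y^i(k),\theta_i(k))-x_i(k)\|$, $r_k=r_{i_k}(k)$, $e_k=\|\varepsilon(k)\|$ and $b_k=\max_i\|\theta_i(k)-\bar\theta(k)\|$. Write $i=i_k$, and let $v$ be the exact response. Optimality gives
$\langle\nabla_{x_i}P(v,y^i_{-i}(k);\theta_i(k)),v-x_i(k)\rangle\le-\mu r_k^2$.
By convexity in $x_i$, there is a constant $C$ such that
\begin{align*}
P(x(k+1);\bar\theta(k))-P(x(k);\bar\theta(k))
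&\le\langle\nabla_{x_i}P(v,x_{-i}(k);\bar\theta(k)),v-x_i(k)\rangle+Ce_k\\
&\le-\mu r_k^2+\Big(L\sum_{l=k-\tau}^{k-1}(r_l+e_l)+Cb_k\Big)r_k+Ce_k,
\end{align*}
where terms with negative index are zero. By Lemma~\ref{lem-mean}(a) and the boundedness of $P$, the partial sums of the left side are a.s.\ bounded. Let $R_K^2=\sum_{k\le K}r_k^2$. Lemma~\ref{lem-mean}(b) and the Cauchy--Schwarz inequality give $(\mu-L\tau)R_K^2\le C'(1+R_K)$ with $C'$ a.s.\ finite. Hence $r_k\to0$, $x(k+1)-x(k)\to0$ and $y^i(k)-x(k)\to0$.

Each $r_i(k)$ is $\cF_k$-measurable. If $r_i(k)>\epsilon$ infinitely often, the conditional Borel--Cantelli lemma shows that a.s.\ $i_k=i$ at infinitely many of these times, contradicting $r_k\to0$. So $r_i(k)\to0$ for all $i$. Also $\theta_i(k)\to\theta^*$, by the strong law given the activations. Passing to the limit in the optimality conditions shows that every cluster point is an NE. Compactness yields $G(x(k))\to0$, and the cluster set of a bounded sequence with vanishing increments is connected.
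\end{proof}

\section{A Potential Game That Accumulates Disagreement}\label{sec-neg}
We construct the game in Section~\ref{sec-design}. Section~\ref{sec-pre} establishes properties that hold for all beliefs, and Section~\ref{sec-non} shows that nonsummable disagreement prevents convergence.

Fix $r\ge2$, $\mu\ge0$, $N\ge2$ and $p_1,\dots,p_N$. Put $q=40r$, $\Theta=[-1,1]$ and $\theta^*=0$. Throughout this section, responses are exact and there are no delays. The letter $C$ denotes positive constants that depend only on $r,\mu,p_1,p_2$. We choose $\eta>0$ small in terms of these constants, and then a large index $n_0$.

\subsection{Game Design}\label{sec-design}
Player 1 controls a planar {\em rotor}, two {\em registers} that store numbers, and a scalar {\em clock}. Player 2 tries to copy player 1. A disagreement $\theta_1-\theta_2\approx h$ exerts a torque of order $h$ on the rotor. In each half-turn, one register holds a height $u$, the other moves to a position that encodes $u+h$, and the rotor then climbs from level $u$ to level $u+h$. This takes $O(1/h)$ iterations, so the true potential rises at rate $h^2$. Once the height reaches $1/2$, the next half-turn leads steeply down to level $0$, through points far from equilibrium. The clock adapts $h$ to the current size of the disagreement. The alternating registers imitate a two-latch flip-flop, and the rotor acts as a ratchet.

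The registers need a function with a flat terrace at every dyadic height. The following is a variant of the counterexamples to Sard's theorem that are built from sums of Cantor-type functions \cite{Gri}.

\begin{lemma}[Terraces]\label{lem-terr}
There are $W\in C^r(\R^q)$ and, for each dyadic rational $u\in[0,1)$, a center $\zeta_u$ and a radius $R_u\in(0,1)$ with the following properties. The closed ball of radius $4R_u$ about $\zeta_u$ lies in $[-2,2]^q$, and $W=u$ on it. If $u\in2^{-n}\mathbb Z$, then $R_u\ge2^{-4n/q}/32$.
\end{lemma}
\begin{proof}
For a binary word $b=(b_0,\dots,b_l)$ let $t(b)=\sum_jb_j10^{-j}$. Take a smooth $\psi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$, and set
\[
f(t)=\sum_{l\ge0}2^{-ql}\sum_{b\in\{0,1\}^{l+1},\ b_l=1}\psi\big(10^l(t-t(b))\big).
\]
The bumps of one level $l$ have disjoint supports and $2^q>10^r$, so $f\in C^r$.

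Fix $b=(b_0,\dots,b_m)$ and $t\in[t(b)-10^{-m}/4,\,t(b)]$. For $l\le m$ we have $10^l(t-t(b_0,\dots,b_l))\in[-\frac14,\frac19]$, so level $l$ contributes $b_l2^{-ql}$. For $l>m$, a word $b'$ of length $l+1$ that ends in $1$ satisfies either $t(b')\ge t(b)+10^{-l}$ or $t(b')\le t(b)-\frac89 10^{-m}$, so level $l$ contributes nothing. Thus $f(t)=\sum_{l\le m}b_l2^{-ql}$.

Let $W(z)=\sum_{a=1}^q2^{-a}f(z_a)$. Write $u=\sum_{l\le m}\sum_{a=1}^qb^a_l2^{-ql-a}$ in binary, with $m\ge0$ minimal. Take $(\zeta_u)_a=t(b^a)-10^{-m}/8$ and $R_u=10^{-m}/32$. If $u\in2^{-n}\mathbb Z$, then $m\le n/q$.
\end{proof}

These balls are pairwise disjoint, since $W$ takes different values on them. The {\em cell} $K_u$ is the closed ball of radius $3R_u$ about $\zeta_u$. By rescaling one smooth bump we obtain functions $\pi_u:\R^q\to[0,1]$ that equal $1$ near $K_u$ and vanish outside the ball of radius $4R_u$. Fix a smooth nondecreasing function $e$ on $[0,\infty)$ with $e(\varrho)=\varrho^2/10$ for $\varrho\le3$ and $e(\varrho)=1$ for $\varrho\ge4$. Define
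\[
D_u(z)=\sqrt{R_u^2+\|z-\zeta_u\|^2}-R_u,\qquad E_u(z)=e(\|z-\zeta_u\|/R_u).
\]

\noindent{\bf Stages.} For $n\ge n_0$, let
\[
t_n=\lceil \exp(n^{1/10})\rceil,\qquad \ell_n=t_{n+1}-t_n\asymp t_nn^{-9/10},\qquad g_n=2^{-\lceil\log_2t_n\rceil},\qquad \nu_n=t_n^{1-1/q}.
\]
The game is specified by bits $\omega_n\in\{0,1\}$ and increments $h_n$ satisfying
\begin{equation}\label{gain}
h_n\in g_n\mathbb Z,\qquad t_n^{-3/4}\le h_n\le t_n^{-1/3}.
\end{equation}
The successor of a height $u$ in stage $n$ is $\varphi_n(u)=u+h_n$ if $u<1/2$, and $\varphi_n(u)=0$ otherwise.

\medskip\noindent{\bf Profiles.} Fix a smooth step $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, whose derivative is symmetric about $1/2$ and is positive and nondecreasing on $(0,1/2]$. Then $\min\{\chi,1-\chi\}\le\chi'$. Put
\[
\beta(\sigma)=\chi(\sigma-2)-\chi(\sigma-6),\qquad\lambda(\sigma)=\chi(\sigma-12),\qquad\bar\gamma=10\sqrt q\,\|\chi'\|_\infty .
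\]
Choose smooth functions $\gamma_0,\gamma_1\ge0$ such that
\[
\operatorname{supp}\gamma_0\subset[4,10],\quad\gamma_0'\ge\bar\gamma\text{ on }[5,9],\qquad
\operatorname{supp}\gamma_1\subset[4,18],\quad\gamma_1'\ge\bar\gamma\text{ on }[5,17].
\]
The profile $\beta$ draws a register toward its target, $\gamma_{\omega_n}$ holds the rotor back until the register arrives, and $\lambda$ is the ramp between two heights.

\medskip\noindent{\bf The potential.} In this section the strategies of players 1 and 2 are written $x=(w,z^0,z^1,c)$ and $\tilde x=(\tilde w,\tilde z^0,\tilde z^1,\tilde c)$, with rotors in $\R^2$, registers in $\R^q$ and scalar clocks. Both strategy sets are $[-3,3]^{2q+3}$. Each further player has $X_i=[-3,3]$, contributes $x_i^2/2$ to the potential and starts at $0$. Such players never move, and we omit them from the formulas.

Measure the rotor's angle by $s=(20/\pi)\arg w$, so that a half-turn has length $20$. For an integer $j$ and $\sigma=s-20j\in[-1,21]$, call $z=z^{j\bmod2}$ the {\em current} register and $z'=z^{(j+1)\bmod2}$ the {\em next} register. Define
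\begin{align*}
U&=(1-\lambda(\sigma))W(z)+\lambda(\sigma)W(z'),\qquad\qquad b(s)=21\lambda'(\sigma),\\
V_n&=-\sigma+20\lambda(\sigma)+\sum_{u\in g_n\mathbb Z\cap[0,1)}\pi_u(z)\Big[\beta(\sigma)D_{\varphi_n(u)}(z')+\gamma_{\omega_n}(\sigma)E_{\varphi_n(u)}(z')\Big].
\end{align*}
The definitions for consecutive $j$ agree on their overlap and have period $40$ in $s$. Let $B(x)$ be the vector whose rotor component is $b(s)\|w\|^2\nabla s(w)$ and whose other components vanish. We multiply $U$, $V_n$ and $B$ by a smooth cutoff that is $0$ for $\|w\|\le1/4$ and $1$ for $\|w\|\ge1/2$. There is a constant $M\le C$ with $|V_n|\le M$ on the strategy set for all $n$.

The {\em reading} of the clock at $c>0$ is
\[
\cT(c)=Ac^{-q},\qquad A=\frac{(p_1+p_2)(1+\mu)}{q\,\eta\,p_1p_2}\ge1,
\]
and we take $t_{n_0}>A$. Stage $n$ is switched on and off by
\[
\on_n(c)=\chi\Big(\frac{\cT(c)-t_n-\ell_n/4}{\nu_n}\Big),\qquad
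\off_n(c)=\chi\Big(\frac{\cT(c)-t_n-3\ell_n/4}{\nu_n}\Big),
\]
both extended by $1$ for $c\le0$. The stage is {\em active} if $\on_n>\off_n$, and {\em fully on} if $\on_n=1$ and $\off_n=0$. Since $\nu_n=o(\ell_n)$, at most one stage is active at any point. Finally, set
\begin{align}
Y_n&=h_n\big[\on_n\,(V_n-M)-\off_n\,(V_n+M)\big],\notag\\
Q(x)&=\eta\Big[(\|w\|^2-1)^2+\frac{c^{q+2}}{q+2}+U+\sum_{n\ge n_0}Y_n\Big],\notag\\
P(x,\tilde x;\theta)&=Q(x)+\tfrac12\|x-\tilde x\|^2+\eta\,\theta H(x,\tilde x),\qquad H=\langle B(x),\tilde x-x\rangle.\label{game}
\end{align}
Both players start at $((1,0),\zeta_0,\zeta_0,1)$, with $s=0$.

We check regularity. The $\pi_u$ have disjoint supports, so by Lemma~\ref{lem-terr} each derivative of $Y_n$ in a register costs a factor of at most $Ct_n^{4/q}$. Where a switch of stage $n$ is not locally constant, $c\ge(2t_n)^{-1/q}$, and each derivative in $c$ costs at most $Ct_n/(c\nu_n)\le Ct_n^{2/q}$. Hence $\|Y_n\|_{C^r}\le Ct_n^{-1/3+1/10}$, which is summable, and $\|Q\|_{C^r}\le C\eta$ on a neighborhood of the strategy set. The same estimates and the choice of $M$ give, for $c\ge0$,
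\begin{equation}\label{forces}
0\le\partial_cY_n\le Cc\,t_n^{-1/4},\qquad\|\nabla_{(z^0,z^1)}Y_n\|\le Ct_n^{-1/4},
\end{equation}
and these derivatives vanish unless $\cT(c)\in[t_n,t_{n+1}]$. For small $\eta$, the game satisfies Assumption~\ref{as-game} with $L=2$, and each player's problem is $\frac12$-strongly convex for all $\theta\in\Theta$.

\subsection{Preliminary Results}\label{sec-pre}
The next two lemmas hold for every activation sequence and all beliefs in $\Theta$. A superscript $+$ marks the value after a move. The first lemma is proved for all moves that start with the registers in $[-2,2]^q$; the second shows inductively that this covers every move.

\begin{lemma}[Single moves]\label{lem-step}
(a) The constraints never bind. The quantities $\|x-\tilde x\|$, $|\|w\|-1|$, $|\|\tilde w\|-1|$ and all step lengths are at most $C\eta$. In particular, the angles $s,\tilde s$ lift to real sequences that differ by at most $0.1$ and change by at most $0.1$ per move.

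(b) Suppose $\dist(s,\operatorname{supp}b)\ge1$. Then $\max\{s,\tilde s\}$ can increase only through a move of player 1 with $\partial_sQ(x^+)<0$, and $\min\{s,\tilde s\}$ can decrease only through a move of player 1 with $\partial_sQ(x^+)>0$.

(c) We have $0<c\le\tilde c\le1$, and $\tilde c$ is nonincreasing. Consider a register or the clock. Suppose that the corresponding component of $\nabla Q(x^+)$ has had norm at most $F(c^+)^\alpha$ at all moves of player 1 so far, where $F>0$ and $0\le\alpha\le q+1$. Then that component of $\tilde x-x$ has norm at most $2Fc^\alpha$.

(d) The readings $\cT(c)$ and $\cT(\tilde c)$ differ by at most $C\cT(c)^{3/4}$, and change by at most this amount per move. Once $\cT(c)\ge t_n$, no stage with index less than $n$ is active again.
\end{lemma}
\begin{proof}
(a) The moves of players 1 and 2 satisfy, respectively,
\begin{equation}\label{moves}
x^+=\Pi\Big[\frac{\mu x+\tilde x-\nabla Q(x^+)-\eta\theta_1\nabla_xH(x^+,\tilde x)}{1+\mu}\Big],\qquad
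\tilde x^+=\Pi\Big[\frac{\mu\tilde x+x-\eta\theta_2B(x)}{1+\mu}\Big].
\end{equation}
In each numerator, the subtracted terms have total norm at most $C_0\eta$ for a constant $C_0$. If $\|x-\tilde x\|\le C_0\eta$ and both points lie in $[-2,2]^{2q+3}$, then the projections are inactive, the steps are at most $2C_0\eta$, and the bound on $\|x-\tilde x\|$ persists. The clocks stay in $(0,1]$ by the proof of (c).

For the rotors, put $\rho=\|w\|$ and $\tilde\rho=\|\tilde w\|$, and take radial components of \eqref{moves} at the new point. The angles between the rotors involved are $O(\eta)$. The radial derivatives of $H$ are $H/\rho$ and $H/\tilde\rho$, which are also $O(\eta)$. Therefore
\[
\big(1+\mu+4\eta\rho^+(\rho^++1)\big)(\rho^+-1)=\mu(\rho-1)+(\tilde\rho-1)+e_1,\qquad(1+\mu)\tilde\rho^+=\mu\tilde\rho+\rho+e_2,
\]
with $|e_1|,|e_2|\le C_1\eta^2$ as long as the radii lie in $[\frac12,2]$. Since $4\rho^+(\rho^++1)\ge2$, both moves preserve the bounds $|\rho-1|\le C_1\eta$ and $|\tilde\rho-1|\le C_1\eta+C_1\eta^2$.

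(b) Here $B$ vanishes near $x$ and $x^+$. The new rotor of player 2 is a convex combination of $w$ and $\tilde w$, so its angle lies between theirs. For player 1, take the inner product of \eqref{moves} with $Jw^+$, where $J$ is rotation by $\pi/2$:
\[
\langle Jw^+,\mu w+\tilde w\rangle=(20/\pi)\,\partial_sQ(x^+).
\]
The left side is negative if $s^+>\max\{s,\tilde s\}$, and positive if $s^+<\min\{s,\tilde s\}$.

(c) A move of player 1 satisfies $(1+\mu)c^++\partial_cQ(x^+)=\mu c+\tilde c$. As $q$ is even, $\partial_cQ\le0$ for $c\le0$, so $c^+>0$. By \eqref{forces}, $0\le\partial_cQ(x^+)\le C\eta c^+$. It follows that $c\le\tilde c\le(1+C\eta)c$ is preserved, with the same $C$. Player 2 also preserves it, because $\tilde c^+\in[c,\tilde c]$. Thus $c$ changes by a factor of at most $1+C\eta$ per move.

In the register and clock components, each move of player 1 or 2 multiplies $\tilde x-x$ by $\mu/(1+\mu)$, and a move of player 1 also adds $\nabla Q(x^+)/(1+\mu)$. The norm in question is therefore at most
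\[
\frac{Fc^\alpha}{1+\mu}\sum_{a\ge0}\Big(\frac{\mu(1+C\eta)^{q+1}}{1+\mu}\Big)^a\le2Fc^\alpha .
\]

(d) By \eqref{forces} and $\eta c^q\le C/\cT(c)$, we have $\partial_cQ\le Cc\,\cT(c)^{-1/4}$ for $0<c\le1$. Part (c) gives $\tilde c-c\le Cc\,\cT(c)^{-1/4}$, which implies both bounds. The last claim holds because $\cT(\tilde c)$ is nondecreasing, $\cT(\tilde c)\le\cT(c)$, and $t_n^{3/4}+\nu_n=o(\ell_n)$.
\end{proof}

We say that the state is in {\em half-turn} $j=\lfloor\min\{s,\tilde s\}/20\rfloor$, and write $\sigma=s-20j$ and $\tilde\sigma=\tilde s-20j$. The state is {\em locked} if $\max\{\sigma,\tilde\sigma\}>8$.

\begin{lemma}[The registers store heights]\label{lem-reg}
The index $j$ never decreases, and all registers stay in $[-2,2]^q$. There are dyadic heights $u_0=0,u_1,\dots$ such that the following hold during half-turn $j$.

(a) Both players' current registers lie in $K_{u_j}$, and $u_j\in g_n\mathbb Z$ whenever stage $n$ is active.

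(b) If the state is locked, both players' next registers lie in $K_{u'}$, where $u'=\varphi_m(u_j)$ and $m$ is the stage that was active when the state last became locked. The height $u_{j+1}$ is the value of $u'$ when the half-turn ends.
\end{lemma}
\begin{proof}
We use induction over the moves, with the additional claim that the register components of $\nabla U(x^+)$ vanish at every move of player 1. Player 2 replaces its registers by convex combinations of the two players' registers. By Lemma~\ref{lem-step}(b), it can neither lower $j$ nor lock the state. Its moves therefore preserve the claims.

Consider a move of player 1, so that $\sigma^+\in[-0.1,20.2]$. With the other coordinates fixed at their new values, each new register is the unique minimizer of the strongly convex function $Q+\frac{1+\mu}2\|\cdot-\bar z\|^2$. Here $\bar z$ is a convex combination of the two players' old values of that register. We use the following consequence of the intermediate value theorem. If, at each point $v$ of the segment from $\zeta$ to $\bar z$, the gradient of $Q$ in this register is a nonnegative multiple of $v-\zeta$, then the minimizer lies on that segment.

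Near $K_{u_j}$, the function $W$ and all the $\pi_u$ are constant. The new current register is therefore $\bar z\in K_{u_j}$. For $|\sigma^+|\le1$ we have $\partial_sQ=-\eta\sum_nh_n(\on_n-\off_n)\le0$, so $j$ cannot decrease, by Lemma~\ref{lem-step}(b).

Suppose the state was locked. Then $\sigma^+>7$ and $\beta(\sigma^+)=0$. Near $K_{u'}$ the function $W$ is constant, $E_{u'}$ is radially nondecreasing about $\zeta_{u'}$, and every other $E_u$ equals $1$. So the next register stays in $K_{u'}$.

Suppose the state was not locked. Then $\sigma^+\le8.1$ and $\lambda(\sigma^+)=0$. The new next register is $\bar z$ if no stage is active. If stage $n$ is active, it lies between $\bar z$ and $\zeta_{u'}$, where now $u'=\varphi_n(u_j)$. In both cases it stays in $[-2,2]^q$. If the move locks the state, then $\sigma^+\in(8,8.1]$ and $\partial_sQ(x^+)<0$. Some stage $n$ must then be active, with $-1+\gamma_{\omega_n}'E_{u'}<0$ at $x^+$. Hence $E_{u'}<1/\bar\gamma<e(2)$, and player 1's next register is within $2R_{u'}$ of $\zeta_{u'}$.

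In all cases the register components of $\nabla U(x^+)$ vanish. At a locking move, \eqref{forces} and Lemma~\ref{lem-step}(c) therefore show that the two next registers are within $Ct_n^{-1/4}$ of each other. Since $R_{u'}\ge t_n^{-1/20}/C$ and $n_0$ is large, both lie in $K_{u'}$.

Finally, $j$ can increase only from a locked state. The new state is unlocked, and the registers exchange roles. The divisibility in (a) follows from Lemma~\ref{lem-step}(d), since $g_m\in g_n\mathbb Z$ for $m\le n$.
\end{proof}

From now on, the beliefs form any $\Theta$-valued process that is specified without reference to the game, and $i_k$ is independent of the earlier activations and of the beliefs up to time $k$. Call two consecutive steps with $(i_k,i_{k+1})=(1,2)$ a {\em pair}. Distinct pairs are disjoint. The bounded differences inequality and the Borel--Cantelli lemma show that, a.s.\ for all large $k$,
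\begin{equation}\label{pairs}
\text{for every $m\ge k^{1/4}$, the steps $k,\dots,k+m-1$ contain at least $p_1p_2m/2$ pairs.}
\end{equation}

\begin{lemma}[The clock keeps time]\label{lem-clock}
Almost surely, $\cT(c(k))=k+O(k^{1-1/(2q)})$. Consequently, for all large $n$, stage $n$ is fully on at every $k\in I_n\triangleq[t_n+\ell_n/3,\ t_n+2\ell_n/3]$.
\end{lemma}
\begin{proof}
Implied constants may depend on $\eta$ in this proof. Let $\bar c=(p_2c+p_1\tilde c)/(p_1+p_2)$ and $Z=\cT(\bar c)$. Call a step {\em quiet} if, before it, $\cT(\tilde c)$ lies outside all the intervals $[a-\nu_n,a+2\nu_n]$ with $a\in\{t_n+\ell_n/4,\,t_n+3\ell_n/4\}$.

By Lemma~\ref{lem-step}(d), all $\partial_cY_n(x^+)$ vanish in a quiet step. Moreover, players 1 and 2 have made at least $Z^{1/5}/C$ moves since one of these terms was last nonzero. The contribution of these terms to $\tilde c-c$ has decayed geometrically since then. The term $\eta c^{q+1}$ contributes at most $2\eta c^{q+1}$, as in Lemma~\ref{lem-step}(c). Thus $\tilde c-c=O(c/Z)$, and \eqref{moves} gives
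\[
|\bar c^+-\bar c|=O(\bar c/Z),\qquad
\E[\bar c^+-\bar c\mid\text{past}]=-\frac{p_1p_2\,\eta\,\bar c^{\,q+1}}{(p_1+p_2)(1+\mu)}\big(1+O(1/Z)\big).
\]
By Taylor's formula and the choice of $A$, the increment of $Z$ in a quiet step is bounded and has conditional mean $1+O(1/Z)$.

Every pair, quiet or not, lowers $\tilde c$ by at least $\eta(c^+)^{q+1}/(1+\mu)^2$, and hence raises $\cT(\tilde c)$ by at least a positive constant. By \eqref{pairs}, $k=O(Z(k))$. Since $\cT(\tilde c)$ is monotone, the steps that are not quiet form one block for each switch. By \eqref{pairs} again, a block of stage $n$ lasts $O(\nu_n)$ steps, and $Z$ varies by $O(\nu_n)$ during it. Only $O(\log^{10}Z(k))$ blocks begin before time $k$. Azuma's inequality for the quiet steps now yields, a.s.,
\[
Z(k)-k=O(k^{2/3})+O(\log k)+O\big(Z(k)^{1-1/q}\log^{10}Z(k)\big).
\]
With Lemma~\ref{lem-step}(d), this proves the first claim. The second follows because $\ell_n\asymp t_n/\log^9t_n$.
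\end{proof}

\subsection{Nonconvergence Analysis}\label{sec-non}
A disagreement $h_n$ has nearly the same effect as replacing $Q$ by
\[
\Psi_n(x)=Q(x)-\eta h_n\int_0^sb(t)\,dt,
\]
which is a function of the lifted angle. We want to show that its gradient is bounded away from zero along the trajectory. There is one obstacle: a stage may begin while the next register holds a target from an earlier stage, and the rotor could then balance between going on and turning back. The bit $\omega_n$ breaks this tie.

Let $k_n$ be the first time at which $\cT(c)\ge t_n$. Put $\omega_n^*=1$ if $k_n<\infty$ and $\sigma(k_n)\le16$, and $\omega_n^*=0$ otherwise. Up to and including time $k_n$, all $Y_m$ with $m\ge n$ vanish near the iterates. Since responses are unique, $\omega_n^*$ does not depend on $\omega_n,\omega_{n+1},\dots$.

\begin{lemma}[No stalling]\label{lem-grad}
If $\omega_n=\omega_n^*$, then $\|\nabla\Psi_n(x(k))\|\ge\eta h_n/C$ whenever stage $n$ is fully on at $x(k)$.
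\end{lemma}
\begin{proof}
Write $h=h_n$, $u=u_j$, $v=\varphi_n(u)$, $\gamma=\gamma_{\omega_n}$, $D=D_v(z')$ and $E=E_v(z')$. By Lemma~\ref{lem-reg},
\begin{equation}\label{torque}
\frac{\partial_s\Psi_n}{\eta h}=-1+\lambda'(\sigma)\Big(\frac{W(z')-u}h-1\Big)+\beta'(\sigma)D+\gamma'(\sigma)E.
\end{equation}
Call a state {\em outdated} if it is locked with $u'\ne\varphi_n(u_j)$.

{\em Case 1: the state is outdated.} Between times $k_n$ and $k$, only stage $n$ can be active. By Lemma~\ref{lem-reg}, the state has therefore been locked, with the same $j$ and $u'$, since time $k_n$. During this period $E=1$. Also $u'>u$, because all stages assign the same successor to a height $u\ge1/2$.

If $\omega_n=1$, then $\max\{\sigma,\tilde\sigma\}\le16.1$ at time $k_n$. On $[15,17]$ we have $\partial_sQ=\eta h(\on_n-\off_n)(\gamma_1'-1)\ge0$, so this bound persists by Lemma~\ref{lem-step}(b). Thus $\sigma\in[7.9,16.1]$ at time $k$, and \eqref{torque} is at least $-1-\|\chi'\|_\infty+\bar\gamma\ge1$.

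If $\omega_n=0$, then $\min\{\sigma,\tilde\sigma\}\ge15.9$ at time $k_n$. Now $\partial_sQ\le0$ on $[15,17]$, so this bound persists, and \eqref{torque} equals $-1$.

{\em Case 2: the state is not outdated.} Either $\lambda(\sigma)=\lambda'(\sigma)=0$ or $z'\in K_v$. So the second term of \eqref{torque} is nonpositive, and $\nabla_{z'}U=0$. The gradients of $D$ and $E$ point in the same direction, whence
\begin{equation}\label{pull}
\|\nabla_{z'}\Psi_n\|=\eta h\big(\beta\|\nabla D\|+\gamma\|\nabla E\|\big).
\end{equation}
We may assume $|\partial_s\Psi_n|\le\eta h/2$. Then $\beta'D\ge1/4$ or $\gamma'E\ge1/4$. Let $\varrho=\|z'-\zeta_v\|/R_v$, and note that $D\le\min\{\varrho,5\sqrt q\}$ and $\|\nabla D\|=\varrho/\sqrt{1+\varrho^2}$. Recall that a nonnegative $C^2$ function on $\R$ satisfies $(f')^2\le2\|f''\|_\infty f$. There are three possibilities.
\begin{itemize}
\item If $\beta'D\ge1/4$, then $\beta'$ and $D$ are at least $1/C$. Hence so are $\beta$ and $\|\nabla D\|$.
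\item If $\gamma'E\ge1/4$ and $\varrho\le3$, then $\gamma$ and $\varrho$ are at least $1/C$. Hence so is $\|\nabla E\|=\varrho/(5R_v)$.
\item If $\gamma'E\ge1/4$ and $\varrho>3$, then the state is not locked, $\sigma\in[4,8]$ and $E\ge0.9$. For $\sigma\in[5,8]$, \eqref{torque} would be at least $-1-5\sqrt q\|\chi'\|_\infty+0.9\bar\gamma\ge1$, which we have excluded. So $\sigma\in[4,5]$, $\beta=1$ and $\|\nabla D\|\ge1/2$.
\end{itemize}
In each case \eqref{pull} is at least $\eta h/C$.
\end{proof}

For $0<a\le1$, let $\cE_n(a)$ be the event that some number $\vartheta$ with $\vartheta^2\le h_n$ satisfies
\[
|\theta_1(k)-\vartheta-h_n|\le a\eta h_n,\qquad|\theta_2(k)-\vartheta|\le a\eta h_n\qquad\text{for all }k\in[t_n,t_{n+1}].
\]
Write $\cE_n=\cE_n(1)$. The common error $\vartheta$ is allowed to be much larger than the disagreement $h_n$.

\begin{lemma}[Rate of ascent]\label{lem-rate}
Almost surely, the following holds for all large $n$. If $\cE_n$ occurs and $\omega_n=\omega_n^*$, then at least $\eta\ell_nh_n/C$ half-turns begin and end in $I_n$, and each of them has $u_{j+1}=\varphi_n(u_j)$.
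\end{lemma}
\begin{proof}
By Lemma~\ref{lem-clock}, stage $n$ is fully on throughout $I_n$, so the last claim follows from Lemma~\ref{lem-reg}. Put $\hat h=\eta h_n$, and define
\[
\Phi(x,\tilde x)=\Psi_n(x)+\tfrac12\|x-\tilde x\|^2+\eta\vartheta H(x,\tilde x).
\]
Consider the part of one half-turn that lies in $I_n$.

{\em Step 1: a gradient inequality.} We have
\[
\nabla_{\tilde x}\Phi=\tilde x-x+\eta\vartheta B,\qquad\nabla_x\Phi+\nabla_{\tilde x}\Phi=\nabla\Psi_n+\eta\vartheta B'(x)^T(\tilde x-x),
\]
where $B'$ is the Jacobian. As $\vartheta^2\le h_n$, these identities give $\|\nabla\Psi_n\|\le3\|\nabla\Phi\|+C\eta\hat h$. For small $\eta$, Lemma~\ref{lem-grad} then yields
\begin{equation}\label{compare}
\hat h+\|\nabla\Psi_n\|\le C\|\nabla\Phi\|.
\end{equation}
For large $n$ the clock term of $Q$ is at most $\hat h$. Completing the square, we find a number $\Phi^0$, depending only on $n$ and $j$, such that
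\[
\Big|\Phi-\Phi^0-\eta U-\eta(\|w\|^2-1)^2-\tfrac12\|\nabla_{\tilde x}\Phi\|^2\Big|\le C\hat h .
\]
The radial derivative of $\Psi_n$ is $4\eta\|w\|(\|w\|^2-1)$, and $\|\nabla_{\tilde x}\Phi\|\le1$. So the last two terms on the left are at most $C\|\nabla\Phi\|$. In an unlocked state, $U=u_j$. In a locked state, $\min\{\lambda,1-\lambda\}\le\lambda'$ and \eqref{torque} give
\[
\eta\dist(U,\{u_j,u'\})\le\eta\lambda'(\sigma)|u'-u_j|\le|\partial_s\Psi_n|+C\hat h .
\]
During the period considered, $u'$ takes at most two values: $\varphi_n(u_j)$ and one outdated value. Hence there is a fixed set $\Lambda$ of at most three numbers such that, at all iterates in this period,
\begin{equation}\label{KL}
f(\Phi)\le C\|\nabla\Phi\|,\qquad\text{where }f(t)\triangleq\hat h+\dist(t,\Lambda).
\end{equation}

{\em Step 2: descent.} Along each step, $\nabla_xH=-b(s)\nabla s+O(\eta)$ by Lemma~\ref{lem-step}(a). On $\cE_n$, the active player's partial gradients of $P(\cdot;\theta_i(k))$ and of $\Phi$ therefore differ by at most $\epsilon\triangleq C\eta\hat h$ along the step. Let $r_k$ be the length of step $k$, and let $\Phi_k$ be the value of $\Phi$ at iterate $k$. By strong convexity, the active player lowers $P(\cdot;\theta_i(k))$ by at least $r_k^2/4$. Thus
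\begin{equation}\label{descent}
\Phi_{k+1}\le\Phi_k-\tfrac14r_k^2+\epsilon r_k\le\Phi_k-\tfrac18r_k^2+2\epsilon^2.
\end{equation}
If steps $k$ and $k+1$ form a pair, \eqref{moves} shows that $\|\nabla\Phi\|\le(1+\mu)(r_k+r_{k+1})+2\epsilon$ at iterate $k+1$. For small $\eta$, \eqref{KL} then gives
\begin{equation}\label{pairdrop}
f(\Phi_{k+1})\le C(r_k+r_{k+1}).
\end{equation}

{\em Step 3: counting pairs.} Suppose that $j$ is constant on $[k_0,k_0+m]\subset I_n$, where $m=\lceil C_2/\hat h\rceil$ and $C_2\ge1$ is fixed below. By \eqref{descent}, $\hat\Phi_k=\Phi_k-2\epsilon^2(k-k_0)$ is nonincreasing on this interval. Once $C_2$ is fixed and $\eta$ is small, $2\epsilon^2m\le\hat h$, so $f(\hat\Phi_k)\le2f(\Phi_k)$. By \eqref{descent} and \eqref{pairdrop}, each pair satisfies
\[
\hat\Phi_k-\hat\Phi_{k+2}\ge f(\hat\Phi_{k+1})^2/C_3,\qquad f(\hat\Phi_{k+1})\le C_3,
\]
with a constant $C_3$ that does not depend on $C_2$. Since $f$ is $1$-Lipschitz, $[\hat\Phi_{k+2},\hat\Phi_k]$ contains an interval of length $f(\hat\Phi_{k+1})^2/C_3$ on which $f\le2f(\hat\Phi_{k+1})$. Therefore
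\[
\int_{\hat\Phi_{k+2}}^{\hat\Phi_k}\frac{dt}{f(t)^2}\ge\frac1{4C_3},\qquad\text{whereas}\qquad\int_\R\frac{dt}{f(t)^2}\le\frac6{\hat h}.
\]
So there are at most $24C_3/\hat h$ pairs. Since $m\ge t_n^{1/3}$, this contradicts \eqref{pairs} if $C_2>48C_3/(p_1p_2)$.

Hence $j$ increases at least once in every $m$ steps of $I_n$. By \eqref{gain}, $\ell_nh_n\to\infty$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop}
Let the increments satisfy \eqref{gain}, and suppose that $\sum_n\ell_nh_n^2{\bf 1}_{\cE_n}=\infty$ a.s. Then there is a deterministic sequence of bits for which the iterates in the game \eqref{game} satisfy $\limsup_kG\ge\eta/C$ a.s.
\end{proposition}
\begin{proof}
First draw the bits as independent fair coins, independently of the activations and beliefs. Given the activations and beliefs, $\omega_n^*$ is a function of the earlier bits. The indicators of $\omega_n=\omega_n^*$ are then independent fair coins, so the series still diverges a.s.\ when it is restricted to those $n$. By Fubini's theorem, we can fix a bit sequence for which the restricted series diverges a.s.

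By Lemma~\ref{lem-rate}, $j\to\infty$. Suppose that $u_j<1/2$ for all large $j$. Then the heights eventually increase at every half-turn, and each large $n$ in the restricted series contributes at least $\eta\ell_nh_n^2/C$. This is impossible for a bounded sequence. So $u_j\ge1/2$ infinitely often.

In each such half-turn, some iterate has $\sigma\in[12.4,12.6]$. It is locked with $u'=0$, so
\[
\partial_sQ\le\eta\big(-\lambda'(\sigma)/2+Ct_{n_0}^{-1/3}\big)\le-\eta/C.
\]
At $\theta^*=0$ we have $\nabla_xP+\nabla_{\tilde x}P=\nabla Q$, and hence $\|\nabla P\|\ge\eta/C$. The iterate is at distance at least $1$ from the boundary of $X$, so $G\ge\|\nabla P\|$ there.
\end{proof}

It remains to show that sample means produce the events $\cE_n$ often enough.

\begin{assumption}[Regular protocol]\label{as-reg}
Almost surely, $\liminf_k|\cD_i(k)|/k>0$ for all $i$. For each pair $i,j$ there is a deterministic sequence $\delta_{ij}(k)$ such that a.s.\ $\Delta_{ij}(k)\asymp\delta_{ij}(k)$, with constants that may be random.
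\end{assumption}
The second requirement is automatic if the protocol does not depend on the activations.

\begin{theorem}[Nonsummable disagreement destroys convergence]\label{thm-neg}
Let $r\ge2$, $\mu\ge0$, $N\ge2$ and $p_1,\dots,p_N>0$ be given. Let the observations have any law on $\Theta=[-1,1]$ with mean $\theta^*=0$ and positive variance. Suppose that Assumptions~\ref{as-data}(a), \ref{as-data}(b) and \ref{as-reg} hold, and that $\sum_k\Delta_{12}(k)=\infty$ a.s. Then there are a game and an initial point with the following properties.

(a) Assumption~\ref{as-game} holds with $L=2$, $P_0\in C^r$ and $P_1\in C^\infty$. The strategy sets are cubes of dimension at most $80r+3$, and every player's problem is $\frac12$-strongly convex for every $\theta\in\Theta$.

(b) Algorithm~\ref{alg}, with exact responses and no delays, satisfies a.s.
\[
\theta_i(k)\to\theta^*\ \text{ for all }i,\qquad\limsup_{k\to\infty}G(x(k))\ge G_0,
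\]
where $x(k)$ is the full profile and $G_0>0$ depends only on $r,\mu,p_1,p_2$. In particular, a.s.\ some cluster point is not an NE.
\end{theorem}
\begin{proof}
Write $\Delta=\Delta_{12}$ and $\delta=\delta_{12}$. Since $\Delta(k)\le1/|\cD_1(k)|+1/|\cD_2(k)|$, we have $\delta(k)=O(1/k)$. Let $h_n$ be the least positive multiple of $g_n$ with $h_n^2\ge\max\{\delta(t_n),\,t_n^{-1}n^{-1/5}\}$. Then \eqref{gain} holds if $n_0$ is large. The beliefs are consistent by the strong law, so it suffices to verify the hypothesis of Proposition~\ref{prop}. We condition on the activations; implied constants may depend on them.

{\em Step 1: discarding stages.} Let $v_n=\sum_{i=1}^2\big(1/|\cD_i(t_n)|-1/|\cD_i(t_{n+1})|\big)$. By telescoping, the sum of $t_nv_n$ over $m\le n^{1/10}<m+1$ is bounded uniformly in $m$. Hence
\begin{equation}\label{qv}
\sum_nn^{-2/5}t_nv_n<\infty,\qquad\text{and in particular}\qquad\sum_n\ell_nv_n<\infty .
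\end{equation}
By \eqref{var} and the triangle inequality in $L^2$, $\Delta(k)\le2\Delta(t_n)+4v_n$ on $[t_n,t_{n+1}]$. Therefore $\sum_n\ell_n\delta(t_n)=\infty$. Let
\[
\mathcal U=\{n:\ \delta(t_n)\ge t_n^{-1}n^{-1/5},\ \ v_n\le t_n^{-1}n^{-1/2}\}.
\]
If the first condition fails, then $\ell_n\delta(t_n)=O(n^{-11/10})$. If the second fails, then $\ell_n\delta(t_n)=O(n^{-9/10})=O(n^{-2/5}t_nv_n)$. Both bounds are summable, by \eqref{qv}. Thus $\sum_{n\in\mathcal U}\ell_nh_n^2=\infty$, and $h_n^2\asymp\Delta(t_n)$ on $\mathcal U$.

{\em Step 2: the probability of $\cE_n(1/2)$.} Let $n\to\infty$ in $\mathcal U$, and take $\vartheta=\theta_2(t_n)$. By Markov's inequality, $\mathbb P(\vartheta^2>h_n)=O(1/(t_nh_n))\to0$. Averages over nested sets form a reverse martingale. By \eqref{var} and Doob's inequality, the probability that $\theta_1$ or $\theta_2$ oscillates by more than $\eta h_n/4$ on $[t_n,t_{n+1}]$ is $O(v_n/h_n^2)=O(n^{-3/10})$.

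The difference $\theta_1(t_n)-\theta_2(t_n)$ is a sum of independent centered terms of size $O(1/t_n)=o(h_n)$, with total variance $\sigma_\xi^2\Delta(t_n)\asymp h_n^2$. By the Berry--Esseen theorem, it lies within $\eta h_n/4$ of $h_n$ with probability bounded away from zero. Hence there is $p>0$ such that $\mathbb P(\cE_n(1/2))\ge2p$ for all large $n\in\mathcal U$. Remove the finitely many exceptions from $\mathcal U$.

{\em Step 3: a zero--one law.} The ratio
\[
\sum_{n\in\mathcal U,\,n\le K}\ell_nh_n^2{\bf 1}_{\cE_n(1/2)}\Big/\sum_{n\in\mathcal U,\,n\le K}\ell_nh_n^2
\]
lies in $[0,1]$ and has mean at least $2p$. It is therefore at least $p$ with probability at least $p$. Letting $K\to\infty$, we see that $\sum_n\ell_nh_n^2{\bf 1}_{\cE_n(1/2)}$ diverges with probability at least $p$.

Changing finitely many observations changes the beliefs on $[t_n,t_{n+1}]$ by $O(1/t_n)=o(h_n)$. So the event that $\sum_n\ell_nh_n^2{\bf 1}_{\cE_n(a)}=\infty$ for some $a<1$ is a tail event. By Kolmogorov's zero--one law, it has probability one. Since $\cE_n(a)\subseteq\cE_n$, Proposition~\ref{prop} applies.
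\end{proof}

\begin{remark}
(i) The game satisfies Assumptions 4 and 5 of \cite{LS}, with the learning objective $\frac12\E(\theta-\xi_1)^2$. Since $\mu$ is arbitrary while $L=2$, the theorem covers the proximal weights admitted there. It also covers pure BR, where $\mu=0$.

(ii) For $\mu>0$, Theorem~\ref{thm-pos} shows that the same game converges if all players adopt the belief of any one of them, even the least informed. The failure is thus caused by their disagreement.

(iii) Fluctuating beliefs are not needed. Proposition~\ref{prop} also applies to $\theta_1(k)=(k+1)^{-1/2}$ and $\theta_2(k)\equiv\theta^*$, with $h_n=g_n\lceil t_n^{-1/2}/g_n\rceil$. Indeed, $\cE_n$ then holds for all large $n$, and $\sum_n\ell_n/t_n=\infty$.
\end{remark}

\section{Applications to Sampling and Communication}\label{sec-app}
We now evaluate the criterion for two families of protocols. Fix $N\ge2$, $\mu>0$, the activation probabilities and a data law as in Theorem~\ref{thm-neg}, and let Assumption~\ref{as-data} hold. Call a protocol {\em reliable} if the exact, delay-free scheme satisfies $G(x(k))\to0$ a.s.\ for every game that satisfies Assumption~\ref{as-game} and every initial point. Theorems~\ref{thm-pos} and \ref{thm-neg} combine as follows.

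\begin{corollary}[Exact criterion]\label{cor-iff}
A protocol that satisfies Assumption~\ref{as-reg} is reliable if and only if $\sum_k\Delta_{ij}(k)<\infty$ a.s.\ for all $i,j$.
\end{corollary}

\subsection{Private Batches}
As in \cite{LS}, let each player draw new observations only when it is active. The sets $\cD_i(k)$ are disjoint, and $|\cD_i(k)|=S(\Gamma_i(k))$, where $\Gamma_i(k)=1+|\{l<k:i_l=i\}|$.

\begin{corollary}[Sample-size threshold]
Let $S$ be a strictly increasing sequence of positive integers with $S(2m)=O(S(m))$. The protocol is reliable if and only if $\sum_m1/S(m)<\infty$. In particular, for $\alpha\ge0$, batches of size $\lceil\log^\alpha(m+1)\rceil$ are reliable if and only if $\alpha>1$, and no constant batch size is reliable.
\end{corollary}
\begin{proof}
Since $\Gamma_i(k)/k\to p_i$ a.s., we have $\Delta_{ij}(k)=1/S(\Gamma_i(k))+1/S(\Gamma_j(k))\asymp1/S(k)$ for $i\ne j$. Assumption~\ref{as-reg} holds, and Corollary~\ref{cor-iff} applies. The stated batches give $S(m)\asymp m\log^\alpha m$, and constant batches give $S(m)\asymp m$.
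\end{proof}

\subsection{Occasional Exchanges}
Let the players start with one common observation, and let each of them receive one private observation per iteration. At deterministic times $1\le\kappa_1<\kappa_2<\cdots$ they merge their data, for which each needs to transmit only a sum. At all times, each player averages everything it holds.

\begin{corollary}[Communication threshold]
The protocol is reliable if and only if
\begin{equation}\label{sync}
\sum_m\Big(1-\frac{\kappa_m}{\kappa_{m+1}}\Big)^2<\infty .
\end{equation}
Let $m(k)$ be the number of exchanges up to time $k$. Every reliable schedule has $m(k)/\log^2k\to\infty$. For every $\epsilon>0$, some reliable schedule has $m(k)=O(\log^{2+\epsilon}k)$.
\end{corollary}
\begin{proof}
For $\kappa_m\le k<\kappa_{m+1}$ and $i\ne j$, we have $|\cD_i(k)\triangle\cD_j(k)|=2(k-\kappa_m)$ and $k\le|\cD_i(k)|\le Nk+1$. Thus $\Delta_{ij}(k)\asymp(k-\kappa_m)/k^2$. Adding $1/k^2$ does not affect summability, and
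\[
\frac{(\kappa_{m+1}-\kappa_m)^2}{2\kappa_{m+1}^2}\le\sum_{k=\kappa_m}^{\kappa_{m+1}-1}\frac{k-\kappa_m+1}{k^2}\le\frac{(\kappa_{m+1}-\kappa_m)^2}{\kappa_m^2}.
\]
Condition \eqref{sync} forces $\kappa_{m+1}/\kappa_m\to1$, so the first claim follows from Corollary~\ref{cor-iff}.

Under \eqref{sync}, the numbers $\log(\kappa_{m+1}/\kappa_m)$ are square summable. The Cauchy--Schwarz inequality, applied to their tails, gives $\log\kappa_{m+1}=o(\sqrt m)$. This is the second claim. For the third, take $\kappa_m=m+\lceil\exp(m^{1/(2+\epsilon)})\rceil$.
\end{proof}

\begin{remark}
Suppose instead that the players ignore their own observations until these have been shared. Then $\Delta_{ij}\equiv0$, and by Theorem~\ref{thm-pos} every infinite schedule is reliable. So using more data can make each belief more accurate in mean square and still remove the convergence guarantee. This also shows that our thresholds concern Algorithm~\ref{alg} with the stated beliefs; they are not lower bounds for all algorithms.
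\end{remark}

\section{Concluding Remarks}
For regular data protocols and player-wise convex potentials that are affine in the parameter, asynchronous proximal BR with sample-mean beliefs is guaranteed to approach the Nash set exactly when the mean squared disagreement is summable. In this setting, the superquadratic batches of \cite{LS} can be replaced by batches of size $\log^{1+\epsilon}k$ if the players average all their observations, but not by batches of size $\log k$.

The counterexample uses finite smoothness in a dimension large enough for the conclusion of Sard's theorem to fail. It makes no claim about $C^\infty$ or convex potentials. It also concerns almost sure convergence only, and does not rule out convergence of the gap function in mean.

\begin{thebibliography}{99}\small
\bibitem{AS} H. Ahmadi and U. V. Shanbhag. On the resolution of misspecified convex optimization and monotone variational inequality problems. arXiv:1408.5532.
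\bibitem{AH} M. M. Ahmadi and E. Yazdandoost Hamedani. Simultaneous learning and optimization via misspecified saddle point problems. arXiv:2510.05241.
\bibitem{APPS} I. Anagnostides, I. Panageas, N. Patris and T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004.
\bibitem{Ben} M. Bena\"im. Dynamics of stochastic approximation algorithms. In {\em S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.
\bibitem{COP} O. Candogan, A. Ozdaglar and P. A. Parrilo. Dynamics in near-potential games. {\em Games and Economic Behavior} 82, 2013.
\bibitem{Dav} D. Davis. The asynchronous PALM algorithm for nonsmooth nonconvex problems. arXiv:1604.00526.
\bibitem{Gri} E. L. Grinberg. On the smoothness hypothesis in Sard's theorem. {\em American Mathematical Monthly} 92, 1985.
\bibitem{Hur} M. Hurley. Chain recurrence, semiflows, and gradients. {\em Journal of Dynamics and Differential Equations} 7, 1995.
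\bibitem{JSM} H. Jiang, U. V. Shanbhag and S. P. Meyn. Distributed computation of equilibria in misspecified convex stochastic Nash games. arXiv:1308.5448.
\bibitem{LS} J. Lei and U. V. Shanbhag. Asynchronous schemes for stochastic and misspecified potential games and nonconvex optimization. arXiv:1711.03963.
\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. {\em Games and Economic Behavior} 14, 1996.
\bibitem{TD} V. B. Tadi\'c and A. Doucet. Asymptotic bias of stochastic gradient search. arXiv:1709.00291.
\bibitem{Whi} H. Whitney. A function not constant on a connected set of critical points. {\em Duke Mathematical Journal} 1, 1935.
\bibitem{WAO} M. Wu, S. Amin and A. Ozdaglar. Convergence and stability of coupled belief--strategy learning dynamics in continuous games. arXiv:2206.05637.
\bibitem{XS} Z. Xiao and U. V. Shanbhag. Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games. arXiv:2603.00934.
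\end{thebibliography}
\end{document}
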